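# Matrix Correction of Inconsistent Linear Systems and the Dimension of the Alternative System

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the least change, in the Frobenius norm, of the coefficients and right-hand sides that makes an inconsistent rational system of linear equations and inequalities solvable. Let $L$ be the input length, and let $k$ be the dimension of the linear space in which the alternative system is posed. A correction within a factor $O((k\ln 2k)^{1/4})$ of the optimum is found in randomized polynomial time, whatever the number of unknowns. For $1\le t\le k$, the factor $O((k/t)^{1/4})$ is attained deterministically in time $2^{O(k)}L^{O(t)}$. Under the gap exponential time hypothesis, this relation between accuracy and time is optimal up to constants for systems of inequalities, for all fixed $k$ and $t$ with $t$ and $k/t$ sufficiently large. Under the ordinary exponential time hypothesis, no polynomial algorithm attains the factor $k^{1/4-\delta}$ with fixed $\delta>0$.

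## 1. INTRODUCTION

The optimal correction of inconsistent linear systems is a long-standing problem (see, e.g., [1]–[4]). Golikov and Evtushenko [1] correct the right-hand side by one convex minimization of the residual. They also show that the residual of one of two alternative systems gives the normal solution of the other, which is useful when one of the two has few variables.

If the matrix may be changed as well, the problem is nonconvex. Optimality conditions, bounds, and numerical methods for it are given in [3, 4]. It amounts to finding the radius of a convex set, so the general algorithms of [5] give a factor of order $\sqrt{n/\ln n}$ for $n$ unknowns. Norm maximization with the dimension as a parameter is studied in [6]. A polynomial improvement of the factor in a related problem, that of $2\to q$ matrix norms, was recently obtained in [7]. These bounds are expressed in the dimension of the original variables.

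In this paper, we determine how much a small alternative system helps in matrix correction. The relevant dimension is $k=m$ for a system of $m$ equations $Ax=b$, $x\ge0$, and $k=m-n$ for a system of $m$ inequalities $Ax\ge b$ of rank $n$.

Section 2 gives algorithms for maximizing a ratio of two norms on the nonnegative orthant. Section 3 derives from them the correction algorithms stated in the abstract. Sections 4 and 5 contain the lower bounds, which are conditional and concern systems of inequalities with $n$ much larger than $k$. In particular, assume the gap exponential time hypothesis, and fix $k$ and an accuracy $\rho$ such that $\rho$ and $k/\rho^4$ are sufficiently large. Then the optimal exponent of $L$ in the running time is $\Theta(k/\rho^4)$.

The algorithms use Maurey's sampling argument [8] (see [9] for its algorithmic use), a determinant maximization of the kind introduced by Lewis [10], and rounding along directions of convexity as in [11]. The lower bounds use random blocks of clauses, following Dinur and Manurangsi [12], and a count of common neighbors that goes back to Raz and Safra [13]. The main new steps are the decomposition in Lemma 3 and the use of simultaneous intersections of about $\sqrt{k/t}$ blocks in Lemma 5 and Theorem 3.

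## 2. BASIC THEOREMS

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Square roots, eigenspaces, and orthonormal bases are computed with polynomially many digits. This affects only the absolute constants below.

Let $U$ and $B$ be rational matrices with columns $U_i$ and $B_i$, $1\le i\le N$, and let $k=\operatorname{rank}U$. Assume that $Us\ne0$ for every nonzero $s\ge0$. Consider the problem

$$R=\max_{s\in S}\|Bs\|,\qquad S=\{s\ge0:\ \|Us\|\le1\}.\tag{1}$$

The set $S$ is compact. Fix a solution $s^*$ that is a vertex of $\{s\ge0: Us=Us^*\}$. It has at most $k$ nonzero components. Put $y^*=Bs^*$.

For any vector $g$, the system $U^\top z\ge B^\top g$ is solvable by the Gordan theorem. Its normal (least-norm) solution $z(g)$ satisfies

$$\|z(g)\|=\max_{s\in S}g^\top Bs.\tag{2}$$

Indeed, $g^\top Bs\le z(g)^\top Us\le\|z(g)\|$ on $S$. The Kuhn–Tucker conditions give $s'\ge0$ with $z(g)=Us'$ and $g^\top Bs'=\|z(g)\|^2$, so a multiple of $s'$ attains the bound. These vectors are found by minimizing the residual of the alternative system [1, Theorem 3], which takes polynomial time [14].

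We call this computation *probing the direction* $g$. Let $a$ denote the largest value of $\|Bs\|$ over the points of $S$ found so far. After $g$ has been probed, we have

$$g^\top y^*\le\|z(g)\|\le a\|g\|.\tag{3}$$

Since $a$ only grows, upper bounds in terms of $a$ remain valid at later stages.

**Lemma 1.** *Suppose that all sums of $t$ vectors, with repetitions, from a list of unit vectors $e_j$ have been probed. If $v=\sum_j\lambda_je_j$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=W$, then*

$$v^\top y^*\le a\bigl(\|v\|+W/\sqrt t\bigr).$$

**Proof.** We may assume that $W>0$. Draw $t$ vectors independently with probabilities $\lambda_j/W$, and let $g$ be their sum multiplied by $W/t$. Then $\mathbb Eg=v$ and $\mathbb E\|g-v\|^2\le W^2/t$. Take expectations in (3). The lemma is proved. □

The coefficients $\lambda_j$ need not be known. It therefore suffices to find a list in which $y^*$ has a representation with small $W$.

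For a matrix $H$ with $\|H\|\le1$, put

$$c_i=\|HB_i\|,\qquad \Gamma(s)=\sum_{i:\,c_i>0}\frac{s_i}{c_i}\,(HB_i)(HB_i)^\top,\qquad \kappa=k+1.$$

The map $\Gamma$ is linear, and $\operatorname{tr}\Gamma(s)=c^\top s$.

**Lemma 2.** *Given $s^0\in S$ with $c^\top s^0=\psi$, one can find in polynomial time a point $\hat s\in S$ such that*

$$2\|B\hat s\|^2\ge\frac{\psi^2}{4\kappa}-\|\Gamma(s^0)\|_F^2.$$

**Proof.** Starting at $s^0$, we change $s$ while keeping $s\ge0$ and the values of $Us$ and $c^\top s$. The quadratic form

$$F(s)=2\|HBs\|^2-\|\Gamma(s)\|_F^2$$

will not decrease.

Suppose that $\|\Gamma(s)\|_F^2<\psi^2/(4\kappa)$ at the current point. Restrict all columns and components to $J=\{i:s_ic_i>0\}$, and let $D=\operatorname{diag}(s_i/c_i)$. Let $P$ be the orthogonal projector onto the subspace of $\mathbb R^J$ defined by

$$UD^{1/2}\xi=0,\qquad c^\top D^{1/2}\xi=0.$$

Its codimension is at most $\kappa$. Put $d=D^{1/2}P\xi$, where $\xi$ is a standard Gaussian vector.

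We have $HBD(HB)^\top=\Gamma(s)$. The sum of the $\kappa$ largest eigenvalues of this matrix is at most $\sqrt\kappa\|\Gamma(s)\|_F$. Therefore,

$$\mathbb E\|HBd\|^2=\|HBD^{1/2}P\|_F^2\ge\psi-\sqrt\kappa\,\|\Gamma(s)\|_F>\psi/2.$$

The coefficient of $s_i$ in $\Gamma(s)$ has Frobenius norm $c_i$, and the covariance matrix of $d$ is at most $D$. Hence,

$$\mathbb E\|\Gamma(d)\|_F^2\le\sum_{i\in J}\frac{s_i}{c_i}c_i^2=\psi.$$

Thus, there is a vector $d$ supported on $J$ with $Ud=0$, $c^\top d=0$, and $F(d)>0$. It is found by diagonalizing $F$ on this subspace.

The vector $d$ has components of both signs. The line through $s$ in the direction $d$ therefore meets the orthant in a segment, on which $F$ is convex. We move to the endpoint with the larger value of $F$, and $J$ loses an element.

After at most $N$ steps, we reach a point $\hat s$ with $\|\Gamma(\hat s)\|_F^2\ge\psi^2/(4\kappa)$. At this point,

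$$2\|B\hat s\|^2\ge F(\hat s)+\|\Gamma(\hat s)\|_F^2,\qquad F(\hat s)\ge F(s^0)\ge-\|\Gamma(s^0)\|_F^2.$$

The lemma is proved. □

**Lemma 3.** *A deterministic polynomial algorithm finds points of $S$ and a subspace $E$ such that*

$$\dim E\le60\kappa,\qquad \sum_i s_i\operatorname{dist}(B_i,E)\le17\sqrt\kappa\,a\quad\text{for all }s\in S.\tag{4}$$

**Proof.** Let $B$ have $n'$ rows. Probing the coordinate vectors and their negatives gives $a\ge R/\sqrt{n'}$. If $a=0$, then $B=0$ and there is nothing to prove. Otherwise, put $\mu=a/(5\sqrt\kappa)$ and

$$\Phi(H,s)=\sum_i s_i\|HB_i\|-\mu\ln\det H,\qquad 0\prec H\preceq I,\quad s\in S.$$

This function is convex in the symmetric matrix $H$ and linear in $s$. We compute a pair $(H,s^0)$ such that

$$\Phi(H,s)-\mu\le\Phi(H,s^0)\le\Phi(H',s^0)+\mu\tag{5}$$

for all admissible $H'$ and $s$. To do so, it suffices to solve the minimax and maximin problems with accuracy $\mu/2$.

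The ellipsoid method [15] does this in polynomial time. Indeed, choose $\zeta\in(0,1]$ of polynomial length with $\zeta\sum_is_i\|B_i\|\le\mu$ on $S$. Comparison with $\zeta I$ shows that, for every $s$, the minimizing matrix has determinant at least $\zeta^{n'}/e$. Its eigenvalues obey the same lower bound, so the domain may be restricted accordingly.

Let $c$ and $\Gamma$ correspond to $H$, and put $\psi=c^\top s^0$. Let $E$ be spanned by the eigenvectors of $H$ with eigenvalues at most $1/2$. Then $\operatorname{dist}(B_i,E)\le2c_i$, and the left inequality in (5) gives

$$\sum_is_i\operatorname{dist}(B_i,E)\le2(\psi+\mu),\qquad s\in S.\tag{6}$$

We use the right inequality twice. First, obtain $H'$ by doubling the eigenvalues of $H$ on $E$. Then $\|H'B_i\|\le2c_i$, so

$$\mu\ln2\cdot\dim E\le\psi+\mu.\tag{7}$$

Second, for a unit vector $v$, take $H'=\bigl(H(I-\frac34vv^\top)H\bigr)^{1/2}$. Then $\det H'=\frac12\det H$ and, for $c_i>0$,

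$$\|H'B_i\|\le c_i-\frac{3(v^\top HB_i)^2}{8c_i}.$$

It follows that $\frac38v^\top\Gamma(s^0)v\le(1+\ln2)\mu$. Hence, $\|\Gamma(s^0)\|\le5\mu$ and $\|\Gamma(s^0)\|_F^2\le5\mu\psi$.

If $\psi<40\kappa\mu$, then (6) and (7) give (4). Otherwise, Lemma 2 gives a point with

$$2\|B\hat s\|^2\ge\psi\Bigl(\frac{\psi}{4\kappa}-5\mu\Bigr)\ge200\kappa\mu^2=8a^2.$$

The value $a$ has then doubled, and we repeat the construction with the new $\mu$. This happens at most $\log_2\sqrt{n'}$ times. The lemma is proved. □

**Theorem 1.** *Let $t$ be an integer, $1\le t\le k$. For problem (1), the following assertions hold:*

(i) *a deterministic algorithm with running time $2^{O(k)}L^{O(t)}$ finds $s\in S$ with $R\le O((k/t)^{1/4})\|Bs\|$;*

(ii) *a randomized algorithm with running time $L^{O(t)}$ finds, with probability at least $2/3$, a point $s\in S$ with $R\le O((k\ln(2k)/t)^{1/4})\|Bs\|$.*

**Proof.** Apply Lemma 3, and write $y^*=y^{\parallel}+y^\perp$, where $y^\parallel\in E$ and $y^\perp\in E^\perp$. The vector $y^\perp$ is the combination of the projections of the $B_i$ onto $E^\perp$ with coefficients $s_i^*$. Apply Lemma 1 to the list of normalized nonzero projections. By (4),

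$$\|y^\perp\|^2\le a\|y^\perp\|+17a^2\sqrt{\kappa/t}.$$

Thus, $\|y^\perp\|=O((k/t)^{1/4})a$. It remains to estimate $y^\parallel$. We may assume that $r=\dim E\ge1$, and we identify $E$ with $\mathbb R^r$.

(i) Probe the $2^{O(r)}$ integer vectors in $E$ of norm at most $2\sqrt r$. Rounding a vector of norm $\sqrt r$ changes it by at most $\sqrt r/2$. Hence, every direction in $E$ is within the angle $\pi/6$ of a probed one, and (3) gives $\|y^\parallel\|\le2a$.

(ii) Let $g$ be uniform on $\{-1,1\}^r$, and put $\omega^2=\mathbb E\|z(g)\|^2$. If $y$ is the projection onto $E$ of a point of $BS$, then (2) and symmetry give

$$\|y\|^2=2\,\mathbb E\max(g^\top y,0)^2\le2\omega^2.\tag{8}$$

We may therefore assume that $\omega>0$. By (2) and (8), $\|z(g)\|^2\le2r\omega^2$ for all $g$. Consequently, $\|z(g)\|^2\ge\omega^2/2$ with probability at least $1/(4r)$.

Probe $M=Ck^4$ independent copies of $g$, where $C$ is a large constant. By (3), with probability at least $0.9$,

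$$\omega\le\sqrt{2r}\,a.\tag{9}$$

Let $w_i(g)=U_i^\top z(g)-B_i^\top g\ge0$. Write $z(g)$ and $u=Us^*$ in an orthonormal basis of the range of $U$. Then

$$g^\top y^\parallel=u^\top z(g)-\sum_is_i^*w_i(g).\tag{10}$$

By (8) and $\|u\|\le1$, the sum in (10) has root mean square at most $3\omega$. Multiplying (10) by $g$ and averaging, we obtain

$$y^\parallel=\sum_{j=1}^ku_j\,\mathbb E[gz_j]-\sum_is_i^*\,\mathbb E[gw_i].\tag{11}$$

By the Cauchy and Bessel inequalities, the lengths of the terms in the first sum add up to at most $\omega$. For the second sum, let $e_i$ be a unit vector in the direction of $\mathbb E[gw_i]$. At most $k$ components of $s^*$ are nonzero, so

$$\sum_is_i^*\|\mathbb E[gw_i]\|\le\mathbb E\Bigl[\max_{i:\,s_i^*>0}|e_i^\top g|\;\sum_is_i^*w_i\Bigr]=O\bigl(\sqrt{\ln2k}\bigr)\,\omega.$$

The last step uses the Cauchy and Hoeffding inequalities.

Replace the expectations in (11) by averages over the $M$ probes, and denote the resulting vector by $v$. There are at most $2k$ nonzero terms, and the expected error of each is at most $3\omega\sqrt{r/M}$. Since $r=O(k)$, for large $C$ the errors add up to at most $\omega/\sqrt{2r}$ with probability at least $0.9$.

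Suppose that this event and (9) both occur. Then $\|v-y^\parallel\|\le a$, and the total length of the terms of $v$ is $O(\sqrt{k\ln2k})\,a$. The averages of $\pm gz_j$ and $-gw_i$ form a known list of $2k+N$ vectors. After normalization, Lemma 1 gives

$$\|y^\parallel\|^2-a\|y^\parallel\|\le v^\top y^*\le a\|y^\parallel\|+a^2+O\bigl(\sqrt{k\ln(2k)/t}\bigr)a^2.$$

This is the required estimate. The theorem is proved. □

## 3. THE MATRIX CORRECTION PROBLEM

Consider an inconsistent rational system in the general form used in [1]:

$$A_{11}x_1+A_{12}x_2\ge b_1,\qquad A_{21}x_1+A_{22}x_2=b_2,\qquad x_1\ge0.\tag{I}$$

Let $A=[A_1,A_2]$ be its $m\times n$ matrix, where $A_2$ consists of the columns of the free variables $x_2$. The unknown $u\in\mathbb R^m$ of the alternative system satisfies $A_2^\top u=0$. It thus lies in a space of dimension

$$k=m-\operatorname{rank}A_2\ge1.$$

A *correction* is a matrix $[\Delta A,\Delta b]$ such that (I) with the data $A+\Delta A$ and $b+\Delta b$ is solvable. Let $\sigma$ be the infimum of the Frobenius norms of corrections.

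For $x_1\ge0$, let $\operatorname{res}(x)$ be the vector $b-Ax$ with its negative components in the inequality rows replaced by zeros. We recall the known formula (see [3, 4])

$$\sigma=\inf_{x_1\ge0}\frac{\|\operatorname{res}(x)\|}{\sqrt{1+\|x\|^2}}.\tag{12}$$

Indeed, if $x$ solves a corrected system, then $\|\Delta A\,x-\Delta b\|\ge\|\operatorname{res}(x)\|$. Conversely, the matrix

$$[\Delta A,\Delta b]=\frac{\operatorname{res}(x)\,[x^\top,-1]}{1+\|x\|^2}\tag{13}$$

makes $x$ a solution, and its norm is the ratio in (12).

**Theorem 2.** *Whether $\sigma=0$ is decided in polynomial time. If $\sigma>0$ and $t$ is an integer, $1\le t\le k$, then:*

(i) *a correction of norm $O((k/t)^{1/4})\,\sigma$ is found deterministically in time $2^{O(k)}L^{O(t)}$;*

(ii) *a correction of norm $O((k\ln(2k)/t)^{1/4})\,\sigma$ is found with probability at least $2/3$ in time $L^{O(t)}$.*

*The correction has rank one and comes with a solution of the corrected system.*

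**Proof.** Introduce a homogenizing variable $\tau$ and slacks $v$ for the inequalities. Put

$$s=(x_1,\tau,v)\ge0,\qquad Gs=\tau b-A_1x_1+(v,0).$$

By (12) and continuity at $\tau=0$,

$$\sigma=\inf\frac{\|Gs-A_2x_2\|}{\|(x_1,x_2,\tau)\|},\tag{14}$$

where the infimum is over $s\ge0$ and $x_2$ with nonzero denominator.

Linear programming decides whether the numerator vanishes at some nonzero pair $(s,x_2)$. At such a pair the denominator is nonzero, so $\sigma=0$. Suppose that there is no such pair. Then $A_2$ has independent columns. Using its pseudoinverse $A_2^+$, define

$$U=(I-A_2A_2^+)G,\qquad Bs=(x_1,A_2^+Gs,\tau),\qquad \xi=x_2-A_2^+Gs.$$

The matrix $U$ has rank at most $k$ and satisfies the assumption of Section 2. The squared numerator in (14) equals $\|Us\|^2+\|A_2\xi\|^2$, and the denominator equals $\|Bs+(0,\xi,0)\|$. With $R_0=\|A_2^+\|$, or $R_0=0$ if there are no free variables, it follows that

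$$\max(R,R_0)\le1/\sigma\le\sqrt{R^2+R_0^2}.$$

In particular, $\sigma>0$. The value $R_0$ is attained at $s=0$ by a singular vector of $A_2$. The value $R$ is approximated at $\xi=0$ by Theorem 1, with $t$ replaced by $\min(t,\operatorname{rank}U)$.

Take the better of the two points. If it has $\tau=0$, increase $\tau$ by a rational amount small enough that the ratio in (14) at most doubles. Then apply (13) to $(x_1,x_2)/\tau$. The theorem is proved. □

For example, for $Ax=b$, $x\ge0$, the polynomial algorithm has the factor $O((m\ln2m)^{1/4})$ for any number of variables.

## 4. SYSTEMS OF LINEAR INEQUALITIES

We now construct systems $Ax\ge b$ that are hard to correct. All their coefficients may be changed.

Let $\mathcal V_1,\dots,\mathcal V_K$ be nonempty finite families containing $n$ vectors in all. Suppose that their Gram matrix $Q$ is rational and has nonnegative entries. Put

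$$V=\max\{\|v_1+\dots+v_K\|^2:\ v_i\in\mathcal V_i\}.$$

**Lemma 4.** *From $Q$, one can construct in polynomial time an inconsistent system $Ax\ge b$ of rank $n$, with $n$ unknowns and $n+K+1$ inequalities, such that*

$$V\le\sigma^{-2}\le4V+6.$$

**Proof.** Let $P\subset\mathbb R^n$ be defined by $s\ge0$ and by the $K$ inequalities stating that the sum of the components in each family is at most one. By convexity and the nonnegativity of the entries, $\max_Ps^\top Qs=V$.

Take the $LDL^\top$ factorization of $Q'=Q+I/K$, and round the diagonal up to powers of four. This gives a rational invertible matrix $C$ with $Q'\preceq C^\top C\preceq4Q'$. Since $\|s\|^2\le K$ on $P$, the number $R_1=\max_P\|Cs\|$ satisfies $V\le R_1^2\le4V+4$.

Write the inequalities of $P$ in the variables $x=Cs$, and multiply them by an integer not less than $2(n+K)\|C\|$. Let $\pi(x)$ be the norm of their residual. Clipping the negative components of $s$ and then scaling down each family moves $s$ into $P$ by at most twice the sum of the original violations. Hence, $\operatorname{dist}(x,CP)\le\pi(x)$ and $\|x\|\le R_1+\pi(x)$.

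Add the inequality $0^\top x\ge1$. By (12),

$$\sigma^{-2}=\sup_x\frac{1+\|x\|^2}{1+\pi(x)^2}.$$

Since $(R_1+\pi)^2\le(1+R_1^2)(1+\pi^2)$, this number lies between $1+R_1^2$ and $2+R_1^2$. The lemma is proved. □

The families will be built from a formula in conjunctive normal form with $\ell$ Boolean variables. Every clause contains three distinct variables, and every variable occurs in five clauses. Fix $\varepsilon\in(0,1)$. The formula is called *far* if every assignment violates at least $\varepsilon\ell$ clauses.

A *block* is a set $S_i$ of variables together with some clauses on these variables. Suppose that $K$ blocks are given, each with a satisfiable set of clauses. Let $T$ be a random set of $q\ge2$ blocks that contains every pair of blocks with the same probability. Put $S_T=\bigcap_{i\in T}S_i$.

For each assignment $f$ of $S_i$ satisfying the clauses of block $i$, we include one vector in $\mathcal V_i$. Its coordinates are indexed by pairs consisting of a value of $T$ and an assignment of $S_T$. The coordinate $(T,f|_{S_T})$ equals $\sqrt{\Pr(T)}$ if $i\in T$, and all other coordinates are zero. For vectors corresponding to assignments $f_1,\dots,f_K$, we have

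$$\|v_1+\dots+v_K\|^2=\mathbb E\,\#\{(i,j)\in T\times T:\ f_i=f_j\text{ on }S_T\}.\tag{15}$$

Thus, $V=q^2$ for a satisfiable formula.

**Lemma 5.** *Let $0<\theta\le\alpha$, $K\gamma\theta^2\ge1$, and $\beta=\varepsilon\theta^2/(1200\alpha^2)$. Let $\nu$ be a probability measure giving each variable mass at least $1/(2\ell)$. Assume that the following conditions hold for all $i\ne j$, all $\Delta\subseteq S_i\cap S_j$, and all sets $Y$ of $d\ge1$ blocks:*

(a) $\nu(S_i\cap S_j)=\alpha^2$;

(b) *at most $\gamma/\beta^2$ other blocks $h$ satisfy*
$$|\nu(\Delta\mid S_i\cap S_j\cap S_h)-\nu(\Delta\mid S_i\cap S_j)|>\beta;$$

(c) *the fraction of clauses belonging to fewer than $\theta d/2$ blocks of $Y$ is at most $8/(\theta d)$;*

(d) *if $\nu(\Delta\mid S_i\cap S_j)>\beta$, then $\Pr(S_T\cap\Delta=\emptyset\mid i,j\in T)\le\eta$.*

*If the formula is far, then*

$$V\le q+q^2\bigl(\eta+4\beta^{-3/2}\sqrt{\gamma/K}\bigr).\tag{16}$$

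**Proof.** Fix assignments $f_i$. Let $\delta_{ij}$ be the conditional measure, in $S_i\cap S_j$, of the set where $f_i\ne f_j$. Join $i\ne j$ by an edge if $\delta_{ij}\le\beta$, and let $d_i$ be the degrees of this graph. By (15) and (d), it suffices to show that the average degree is at most $2\beta^{-3/2}\sqrt{K\gamma}$. Suppose that it is larger.

Call an ordered triple $(h,i,j)$ of distinct blocks *bad* if $i$ and $j$ are adjacent to $h$ and $\delta_{ij}>5\beta$. On $S_h\cap S_i\cap S_j$, a disagreement between $f_i$ and $f_j$ implies that one of them disagrees with $f_h$. If none of the three disagreement sets had the deviation described in (b), we would obtain $\delta_{ij}\le\beta+2\beta+2\beta$. Hence, there are at most $3K^2\gamma/\beta^2$ bad triples.

On the other hand, $\sum_h\beta d_h^2>4K^2\gamma/\beta^2$. Therefore, for some $h$, the number $\beta d_h^2$ exceeds the number of bad triples starting at $h$ by more than $K\gamma/\beta^2$. Let $Y$ be the set of neighbors of $h$, and let $d=d_h$. Then

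$$d\ge\frac1{\theta\beta},\qquad \sum_{i,j\in Y,\ i\ne j}\delta_{ij}\le6\beta d^2.$$

For a variable $\xi$, let $n_0(\xi)$ and $n_1(\xi)$ count the blocks of $Y$ that assign it $0$ and $1$. By (a), $2\sum_\xi\nu(\xi)n_0n_1\le6\beta\alpha^2d^2$. Consequently,

$$\sum_\xi n_0(\xi)n_1(\xi)\le6\beta\alpha^2d^2\ell.\tag{17}$$

Give every variable its majority value. By (c), at most $14\beta\ell$ of the $5\ell/3$ clauses belong to fewer than $\theta d/2$ blocks of $Y$.

If any other clause is violated, then each block of $Y$ containing it disagrees with the majority on one of its three variables. One of these variables thus has $\min(n_0,n_1)\ge\theta d/6$. By (17), there are at most $216\beta\alpha^2\ell/\theta^2$ such variables, and each occurs in five clauses.

In all, at most $1094\beta\alpha^2\ell/\theta^2<\varepsilon\ell$ clauses are violated, which is a contradiction. The lemma is proved. □

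## 5. LOWER BOUNDS ON THE RUNNING TIME

The *gap problem* is to distinguish satisfiable formulas of the above form from far ones. Formulas with linearly many clauses are brought to this form with linear growth in size and a constant loss in the gap [16, 17]. We use two standard hypotheses through the following consequences.

- The gap exponential time hypothesis (Gap-ETH) [18, 19] implies that, for some $\varepsilon,\delta_0>0$, the gap problem cannot be solved in time $O(2^{\delta_0\ell})$.
- The weaker exponential time hypothesis (ETH), together with the sparsification lemma [20] and Dinur's theorem [21], implies that, for some $\varepsilon,\lambda>0$, it cannot be solved in time $2^{o(\ell/\ln^\lambda\ell)}$.

Our reductions are deterministic. The theorems below thus concern deterministic algorithms under the deterministic hypotheses, and randomized algorithms under their randomized versions.

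**Theorem 3.** *Assume Gap-ETH. There are constants $c_0>0$ and $t_0$ with the following property. For any fixed integers $t\ge t_0$ and $k\ge t/c_0^4$, no algorithm with running time $O(L^{c_0t})$ approximates $\sigma$ within the factor $c_0(k/t)^{1/4}$ for all systems $Ax\ge b$ with $n$ unknowns, $n+k$ inequalities, rank $n$, and $\sigma>0$.*

**Proof.** Put $K=k-1$ and $q=\lfloor\sqrt{K/t}\rfloor$. Let $p$ be the power of two in $(t/2,t]$. By choosing $c_0$ small, we may assume that $q$ exceeds any prescribed constant.

Put each clause in each of $K$ blocks independently with probability $\theta=1/p$. Let $S_i$ consist of the variables in the clauses of block $i$. A given variable then belongs to the blocks independently with probability

$$\alpha=1-(1-\theta)^5\in[\theta,5\theta].$$

In particular, $\beta\ge\varepsilon/30000$.

The *type* of a clause or variable is the set of blocks containing it. The number of types is constant, and each type count has variance $O(\ell)$. By the Chebyshev inequality, for large $\ell$ there is an outcome in which every count is within a factor of two of its expectation. This argument needs only 10-wise independence of the clause types. Such an outcome is therefore found by searching a sample space of polynomial size.

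Fix this outcome. Define $\nu$ by distributing the probability of each type equally among the variables of that type. Every variable has mass at least $1/(2\ell)$, and the events $S_i$ are independent with measure $\alpha$. Let $T$ be a uniformly random set of $q$ blocks.

Condition (a) is immediate, and (c) follows from the Chebyshev inequality and the bound on the counts. Conditionally on $S_i\cap S_j$, the functions $\mathbf 1_{S_h}-\alpha$, $h\ne i,j$, are orthogonal and have squared norm at most $\alpha$. By the Bessel inequality, the squares of the deviations in (b) add up to at most $1/\alpha\le p$. Thus, (b) holds with $\gamma=p$, and $K\gamma\theta^2\ge1$.

To verify (d), let $\mathcal F$ be the family of sets $J$ of $q-2$ other blocks such that $S_{J\cup\{i,j\}}$ misses $\Delta$. Let $\eta'$ be its density among all such sets. Draw a variable from $\nu$ conditioned on $S_i\cap S_j$, and let $X$ be the set of other blocks containing it. If the variable belongs to $\Delta$, then $X$ contains no member of $\mathcal F$.

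The size of $X$ is binomial with mean at least $q^2-2$. For large $q$, it is less than $q^2/2$ with probability at most $\beta/2$. Given any size at least $q^2/2$, the set $X$ is uniform. It can be generated by taking the union of $\lceil q/2\rceil$ independent uniform $(q-2)$-sets and completing it at random. Hence,

$$\beta<\beta/2+(1-\eta')^{q/2}.$$

So (d) holds with $\eta=(2/q)\ln(2/\beta)$.

Enumerate the assignments of each block. If the clauses of some block are unsatisfiable, so is the formula, and we stop. Otherwise, construct the system of Lemma 4. Since $\sqrt{\gamma/K}\le1/q$, Lemma 5 gives $V=O(q)$ for a far formula, whereas $V=q^2$ for a satisfiable one. The corresponding values of $\sigma$ differ by a factor

$$\Omega(\sqrt q)=\Omega\bigl((k/t)^{1/4}\bigr),$$

where the constant depends only on $\varepsilon$.

Every block has at most $2\alpha\ell\le20\ell/t$ variables, so $n\le K2^{20\ell/t}$. The construction time and the length $L$ are thus $O(2^{C\ell/t})$ with an absolute constant $C$. The assumed algorithm would solve the gap problem in time $O(2^{C\ell/t}+2^{Cc_0\ell})$. For large $t_0$ and small $c_0$, this contradicts Gap-ETH. The theorem is proved. □

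In particular, under Gap-ETH, no algorithm with running time $f(k)L^{O(1)}$ attains a factor $o(k^{1/4})$, whatever the function $f$. Theorem 2(i) with $t=1$ attains $O(k^{1/4})$ in such time.

**Theorem 4.** *Assume ETH, and fix $\delta\in(0,1/4)$. No polynomial algorithm approximates $\sigma$ within the factor $k^{1/4-\delta}$ for all systems of $m$ inequalities $Ax\ge b$ with $n$ unknowns, rank $n$, and $\sigma>0$, where $k=m-n$.*

**Proof.** Fix an integer $r>2/\delta$, and let $p$ be the least power of two exceeding $\ln^{\lambda+1}\ell$. Assign to each variable a point of $\mathbb F_p^{2r}$. We require that each point among the variables, and each ordered triple of points among the clauses, occur within a factor of two of the uniform frequency. There are only polylogarithmically many triples. As before, the Chebyshev inequality shows that such an assignment is found in a 6-wise independent sample space of polynomial size.

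The blocks correspond to the $K=(p^{2r}-1)/(p-1)$ hyperplanes through the origin. A block consists of the variables whose points lie in the hyperplane and of all clauses on these variables. Let $\nu$ give equal mass to all points, divided equally among their variables. Let $T$ consist of the $q=(p^r-1)/(p-1)$ hyperplanes containing a uniformly random $r$-dimensional subspace $Z$.

The events that a uniform point lies in different hyperplanes are pairwise independent. This gives (a) with $\alpha=1/p$ and (c) with $\theta=p^{-3}$. Thus, $\beta=\varepsilon p^{-4}/1200$.

Let $Z'$ be the intersection of two hyperplanes. A third hyperplane containing $Z'$ gives no deviation in (b). Each hyperplane of $Z'$ is the trace of exactly $p^2$ of the remaining ones. The Bessel inequality applied to the distinct traces gives (b) with $\gamma=p^3$. Also, $K\gamma\theta^2\ge1$.

In (d), the subspace $Z$ is uniform in $Z'$. If $\Delta$ contains a variable placed at the origin, then it always meets $S_T$. Otherwise, the points of $\Delta$ meet more than a fraction $\beta$ of the one-dimensional subspaces of $Z'$. The subspace $Z$ contains exactly $q$ one-dimensional subspaces, so by symmetry the events that it contains two given ones are negatively correlated. The Chebyshev inequality gives $\eta=1/(\beta q)$.

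Proceed as in Theorem 3. By (16), $V=O(p^{8-r})q^2$ for a far formula. Lemma 4 gives systems with $k=K+1\le p^{2r}$ whose values of $\sigma$ in the two cases differ by a factor $\Omega(p^{r/2-4})$. For large $\ell$, this exceeds $k^{1/4-\delta}$, because $2r\delta>4$.

Each block has at most $2\ell/p$ variables. A polynomial algorithm would therefore solve the gap problem in time $2^{O(\ell/p)}=2^{o(\ell/\ln^\lambda\ell)}$, contrary to ETH. The theorem is proved. □

Theorems 3 and 4 do not give matching bounds in terms of $n$, and they do not cover the special systems $Ax=b$, $x\ge0$. We also do not know whether the logarithm in Theorem 2(ii) can be removed.
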